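# The Price of Bound Improvement in α-Based Global Optimization of Problems with Ordinary Differential Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Papamichail and Adjiman [J. Glob. Optim. **33**, 83–107] showed that the lower bounds of their spatial branch and bound algorithm never decrease under branching, provided that the α parameters come from the scaled Gerschgorin method with a constant scaling vector. This work determines how far that restriction can be lifted among rules that compute α from the interval Hessian and the box widths. The rules that guarantee bound improvement are characterized. They are then compared with a free choice of scaling, for problems with $r$ parameters and only box constraints, in terms of the smallest tree that certifies the optimal value within $\varepsilon$. For linear dynamics with a nonconvex objective, every such rule loses a factor of order $\varepsilon^{-r/4}$ in the worst case. For nonlinear dynamics with a final state as objective, every such rule loses a factor of order $\log\log(1/\varepsilon)$ on a problem with $r=2$. A single rule based on linear programming attains both orders.

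**Key words:** αBB, bound improvement, deterministic global optimization, lower complexity bounds, ordinary differential equations

## 1. Introduction

Spatial branch and bound (BB) algorithms for problems with ordinary differential equations (ODEs) depend on convex relaxations that tighten as the parameter space is partitioned. One family is based on the α-based underestimator of Maranas and Floudas (1994). Its parameters are usually obtained from the scaled Gerschgorin method (Adjiman et al., 1998), which involves a free positive vector $d$. The box widths are the customary choice for $d$. Hladík (2015) studied how to choose $d$ optimally on each box, and Nerantzis and Adjiman (2019) refined the resulting α values. These works concern tightness on a single box.

The relation between nested boxes was examined by Papamichail and Adjiman (2005). Their earlier algorithm (Papamichail and Adjiman, 2002) contained a step that forced the bound at a node to be at least that of its parent. They proved this step redundant when $d$ is constant, and reverted to a comparison with the parent when $d$ varies (their Theorem 4.2 and Remark 4.1). A similar monotonicity holds for generalized McCormick relaxations (Scott et al., 2011), whereas it can fail in algorithms based on reformulation and linearization (Barros-González et al., 2026). Later analyses have established convergence orders (Bompadre and Mitsos, 2012; Schaber et al., 2019), whose effect on the number of boxes is known from the study of clustering (Du and Kearfott, 1994; Wechsung et al., 2014). The counting of boxes near the optimal set used below comes from that literature. None of these works appears to determine which choices of α guarantee bound improvement, or what the guarantee costs.

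Both questions are answered here for rules that use only the interval Hessian and the box widths. Cost is measured by the size of the smallest tree, as in Dey et al. (2023), relative to the smallest tree obtainable when $d$ is chosen freely at every node. For box-constrained problems with a fixed number $r$ of parameters, the worst-case factors are as follows.

| Problem class | Constant $d$ | Best rule with bound improvement |
|---|---|---|
| Linear dynamics, nonconvex objective | $\Omega(\varepsilon^{-r/2})$ | $\Theta(\varepsilon^{-r/4})$ |
| Nonlinear dynamics, final-state objective | $\Omega(\varepsilon^{-(r-1)/2}/\log(1/\varepsilon))$ | $O(\log\log(1/\varepsilon))$, sharp for $r=2$ |

The lower bounds hold for every branching strategy. Those in the last column also cover rules based on eigenvalues or semidefinite programming.

Section 2 fixes the setting. Bound improvement is characterized in Section 3, and the new rule is analyzed in Section 4. Lower bounds on the size of the tree are proved in Section 5 and matching upper bounds in Section 6.

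## 2. Problem statement

### 2.1. RULES FOR THE α PARAMETERS

Let $\varphi$ be twice continuously differentiable on $Z=[z^L,z^U]\subset\Re^m$, let $w=z^U-z^L>0$, and let the symmetric interval matrix $[H]=([\underline h_{ij},\overline h_{ij}])$ contain $\nabla^2\varphi(z)$ for all $z\in Z$. Members of $[H]$ are taken to be symmetric. The α-based underestimator is

$$\breve\varphi(z)=\varphi(z)-\sum_{i=1}^m\alpha_i(z_i-z_i^L)(z_i^U-z_i).\tag{1}$$

The following notation is used throughout:

$$\sigma_i=\alpha_iw_i,\qquad G=\sum_i\sigma_iw_i .$$

The maximum separation distance is $G/4$. If $\xi$ and $\zeta$ are the distances from $z_i$ to its two bounds, the $i$th term of the sum in (1) equals

$$\sigma_i\,\frac{\xi\zeta}{\xi+\zeta}.\tag{2}$$

DEFINITION 2.1. A *rule* assigns to each pair $([H],w)$ a vector $\alpha\geqslant0$ such that $H+2\operatorname{diag}\alpha$ is positive semidefinite for all $H\in[H]$. It is *monotone* if

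$$\min_{Z'}\breve\varphi'\geqslant\min_Z\breve\varphi$$

for every $\varphi$, all boxes $Z'\subseteq Z$ and all interval Hessians $[H']\subseteq[H]$ of $\varphi$ on these boxes. Here $\breve\varphi'$ is the underestimator on $Z'$.

Define the symmetric matrix $M$ by

$$M_{ii}=-\tfrac12\underline h_{ii},\qquad M_{ij}=\tfrac12\max\{|\underline h_{ij}|,|\overline h_{ij}|\}\quad(i\neq j).$$

Its entries are nondecreasing in $[H]$. For $H\in[H]$ and $y\in\Re^m$, with $|y|$ taken componentwise,

$$y^TMy\leqslant|y|^TM|y|,\qquad \tfrac12y^THy\geqslant-|y|^TM|y|.\tag{3}$$

DEFINITION 2.2. A vector $\beta\geqslant0$ is *admissible* if $\operatorname{diag}\beta-M$ is positive semidefinite.

By (3), an admissible vector makes (1) convex and remains admissible when $[H]$ shrinks. For every $d>0$ the scaled Gerschgorin vector

$$\beta_i=\max\{0,(Md)_i/d_i\}\tag{4}$$

is admissible, because $2y_iy_j\leqslant y_i^2d_j/d_i+y_j^2d_i/d_j$.

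### 2.2. THE DYNAMIC OPTIMIZATION PROBLEM

The problem considered is

$$\begin{aligned}&\min_{p\in P_0}\ J(x(t_0,p),\dots,x(t_{NS},p),p)\\&\text{s.t.}\quad\dot x=f(t,x,p),\quad x(t_0)=x_0(p),\end{aligned}\tag{5}$$

where $P_0\subset\Re^r$ is a box. The data are continuous in $t$ and twice continuously differentiable in the other arguments. The objective after integration is written $J(p)$, and its minimum $J^*$.

On a box $P\subseteq P_0$, the algorithm of Papamichail and Adjiman (2005) bounds the states and their second-order sensitivities by differential inequalities, using natural interval extensions. The sampled states become new variables. These are restricted by the constant state bounds and by α-based relaxations in $p$. The optimal value of the relaxed problem is denoted by $J^l_P$. Only $p$ is branched on.

*Remark 2.1.* The analysis rests on these assumptions:

- The state bounds and interval Hessians are finite on $P_0$ and are computed without rounding or integration error.
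- The interval Hessians shrink with the box (Lemmas 4.4 and 4.5 of Papamichail and Adjiman, 2005).
- The same rule is applied to every relaxed term, regarded as a function of its own arguments.
- Parameter boxes have positive widths. An argument of zero width is treated as a constant.

Two classes of problems are studied.

*Class I.* The functions $f$ and $x_0$ are affine in $(x,p)$. The objective is a convex term plus general nonconvex terms in the sampled states and $p$, each relaxed by (1). The states are affine in $p$, so the equations defining them are retained exactly. Hence

$$J^l_P=\min_{p\in P}\,(J(p)-E_P(p)),\tag{6}$$

where $E_P$ is the total amount subtracted in (1).

*Class II.* The dynamics are arbitrary and $J(p)=x_1(t_{NS},p)$. With $\underline x_1$ the constant lower bound and $E_P$ the amount subtracted from $x_1(t_{NS},p)$ in (1),

$$J^l_P=\max\Big\{\underline x_1(t_{NS}),\ \min_{p\in P}\,(J(p)-E_P(p))\Big\}.\tag{7}$$

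In the next lemma $i$ runs over the arguments $z_i$ of all terms contributing to $E_P$. The widths of $P$ are $w_j$, and $\delta_j(p)$ is the distance from $p_j$ to its nearer bound.

LEMMA 2.1. *In both classes there are constants $K_{ij}\geqslant0$, independent of $P$, such that the interval for $z_i$ has width $W_i=\sum_jK_{ij}w_j$. With $a_j=\sum_i\sigma_iK_{ij}$ and $G(P)=\sum_i\sigma_iW_i$,*

$$\tfrac12\sum_ja_j\delta_j(p)\leqslant E_P(p)\leqslant\tfrac14G(P)\qquad\forall p\in P.\tag{8}$$

*Proof.* In class II, $z=p$ and $K$ is the identity. In class I, the midpoints of the state bounds solve the ODE at the midpoint of $P$. Their widths solve a linear system whose forcing and initial value are linear in $w$. This gives $W=Kw$, and the validity of the bounds gives $K_{ij}\geqslant|\partial z_i/\partial p_j|$.

In either class, the distances $\xi,\zeta$ from $z_i(p)$ to its bounds are therefore at least $\sum_jK_{ij}\delta_j(p)$. The claim follows from (2) and

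$$\tfrac12\min\{\xi,\zeta\}\leqslant\frac{\xi\zeta}{\xi+\zeta}\leqslant\tfrac14(\xi+\zeta).\qquad\square$$

### 2.3. SIZE OF THE TREE

DEFINITION 2.3. A box $P$ is *fathomed* if $J^l_P\geqslant J^*-\varepsilon$. A tree is obtained from $P_0$ by repeatedly splitting a box along an arbitrary hyperplane $p_j=\text{const}$. For a given rule, $N(\varepsilon)$ is the least number of leaves in a tree whose leaves are all fathomed. The number $N_G(\varepsilon)$ is defined in the same way, except that any admissible vector may be used for each term at each leaf.

Let

$$\Delta(p)=J(p)-J^*+\varepsilon\geqslant\varepsilon .$$

Unless the constant bound in (7) already suffices, $P$ is fathomed exactly when $E_P\leqslant\Delta$ on $P$.

*Remark 2.2.* All problems in Section 5 have $J^*=1$. If the BB algorithm meets a relative margin $\varepsilon<1$ on one of them, every leaf has a lower bound of at least $1/(1+\varepsilon)\geqslant1-\varepsilon$. It has then performed at least $N(\varepsilon)-1$ iterations.

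## 3. Bound improvement

In this section, monotone rules are characterized. The quantities that must not increase under branching turn out to be the products $\alpha_iw_i$.

THEOREM 3.1. *For any rule, the following are equivalent:*

1. *The rule is monotone.*
2. *$\sigma([H'],w')\leqslant\sigma([H],w)$ whenever $[H']\subseteq[H]$ and $w'\leqslant w$.*
3. *In the setting of Definition 2.1, $\breve\varphi'\geqslant\breve\varphi$ always holds on $Z'$.*

*Proof.* Expression (2) is nondecreasing in $\sigma_i$, $\xi$ and $\zeta$, so statement 2 implies statement 3. Statement 3 clearly implies statement 1.

Assume statement 1. Take $H\in[H']$, $Z=[0,w]$, $Z'=[0,w']$ and $\varphi(z)=\frac12z^THz+c^Tz$. Let $\bar z=\tau e_i$, where $e_i$ is a unit vector and $0<\tau<w_i'$. The α parameters do not depend on $c$, so $c$ can be chosen to make $\bar z$ a stationary point of the convex function $\breve\varphi$. Then

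$$\breve\varphi(\bar z)=\min_Z\breve\varphi\leqslant\min_{Z'}\breve\varphi'\leqslant\breve\varphi'(\bar z).$$

Hence $\sigma_i'(1-\tau/w_i')\leqslant\sigma_i(1-\tau/w_i)$, and $\tau\to0$ gives statement 2. □

*Remark 3.1.* The choice $d=w$ is not monotone. Let

$$q(z)=(z_1+z_2-1)^2+2z_1z_2.\tag{9}$$

On $[\frac12,\frac32]\times[0,\frac12]$ this choice gives $\alpha=(0,3)$ and the lower bound $0$, attained at $(1,0)$. On the child $[1,\frac32]\times[0,\frac12]$ it gives $\alpha=(1,1)$, and the underestimator equals $-1/32$ at $(\frac98,0)$.

*Remark 3.2.* Remark 4.1 of Papamichail and Adjiman (2005) asks that no α exceed its value at the parent, and that the parent's value be used otherwise. The condition is not necessary, and the replacement cannot safely be made one component at a time.

For $\varphi=z_1z_2$ and $d=w$, halving the first edge of a square changes α from $(\frac12,\frac12)$ to $(1,\frac14)$. No $\sigma_i$ increases, so the bound does not decrease. Restoring only the first component gives $(\frac12,\frac14)$, for which (1) is not convex.

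All lower bounds for monotone rules are derived from the quadratic

$$\Phi_\kappa(z)=z_1^2+2\kappa z_1z_2+z_2^2,\qquad\kappa>1,$$

with its exact Hessian. For $d=(\kappa,1)$, formula (4) gives $\beta=(0,\kappa^2-1)$, and $d=(1,\kappa)$ gives the mirror image. Either variable can thus be left unperturbed. The next lemma limits the ability of a monotone rule to exploit this.

LEMMA 3.1. *For a monotone rule applied to $\Phi_\kappa$, let $s_i(\rho)$ be the value of $\sigma_i$ at $w=(\rho,\rho)$. Then*

$$s_1(\rho)+s_2(\rho)\geqslant2(\kappa-1)\rho,$$

*and $\sigma_i\geqslant s_i(\rho)$ on every box with both widths at least $\rho$.*

*Proof.* Convexity in the direction $(1,-1)$ requires $\alpha_1+\alpha_2\geqslant2(\kappa-1)$. The second claim follows from Theorem 3.1. □

## 4. A monotone rule with variable scaling

In this section, a monotone rule is constructed and compared with all admissible vectors. It is called the *LP rule*, and it requires $m$ linear programs in $m$ variables:

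$$\alpha_i=\frac{\sigma_i}{w_i},\qquad\sigma_i=\max_{d\in D}\,(Md)_i,\qquad D=\{d:\ 0\leqslant d\leqslant w,\ Md\geqslant0\}.\tag{10}$$

If all $\underline h_{ii}\leqslant0$, it coincides with (4) for $d=w$. The first part of the next proof is a standard argument for matrices of this sign pattern (Cottle and Veinott, 1972).

LEMMA 4.1. *The set $D$ has a greatest element $\bar d$, and $(M\bar d)_i=0$ whenever $\bar d_i<w_i$. The vector α in (10) is admissible, and the rule is monotone.*

*Proof.* The set $D$ is compact and contains $0$. Since the off-diagonal entries of $M$ are nonnegative, $D$ is closed under componentwise maxima. A maximizer $\bar d$ of $\sum_id_i$ is therefore its greatest element. If $\bar d_i<w_i$ and $(M\bar d)_i>0$, then $\bar d_i$ could be increased without leaving $D$, which is impossible.

Let $I=\{i:\bar d_i>0\}$. For $i\notin I$, the equation $(M\bar d)_i=0$ forces $M_{ij}=0$ for all $j\in I$. Thus $M$ splits into two diagonal blocks.

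For $i\in I$ one has $\alpha_i\geqslant(M\bar d)_i/\bar d_i$, since either $\bar d_i=w_i$ or the right-hand side is zero. By (4), α is admissible on this block.

By (3), the largest eigenvalue of the other block has an eigenvector $v\geqslant0$. If that eigenvalue were nonnegative, $\bar d+\tau v$ would belong to $D$ for small $\tau>0$. The block is therefore negative definite, and α is admissible.

Finally, increasing $M$ or $w$ can only enlarge $D$ and increase the objective in (10). Theorem 3.1 gives monotonicity. □

COROLLARY 4.1. *Theorem 4.2 of Papamichail and Adjiman (2005), which states that the bound at a feasible child is at least that of its parent and allows inequality constraints, remains true with the LP rule. The separation distance is $O(\|w\|^2)$ for bounded $[H]$.*

*Proof.* Their proof uses the constant vector $d$ only through their Lemma 4.3, which is statement 3 of Theorem 3.1. A width that becomes zero causes no difficulty, since $\sigma$ in (10) is defined and nondecreasing for all $w\geqslant0$. Moreover $G\leqslant\sum_{i,j}|M_{ij}|w_iw_j$. □

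In the rest of this section, $\beta$ is any admissible vector and $\Gamma=\sum_j\beta_jw_j^2$. The next lemma shows that the LP rule can be much weaker than $\beta$ only if $\varphi$ has substantial positive curvature.

LEMMA 4.2. *For the LP rule, all $H\in[H]$, all $y\in\Re^m$ and all $i$,*

$$\sigma_i^2y_i^2\leqslant\Gamma\Big(y^THy+4\sum_j\beta_jy_j^2\Big).$$

*Proof.* Let $d\in D$ attain $\sigma_i$. Put $u=|y|$, $A_1=\operatorname{diag}\beta$ and $A_2=A_1-M$. Both matrices are positive semidefinite. Since $Md\geqslant0$, the Cauchy–Schwarz inequality gives

$$\sigma_iu_i\leqslant u^TMd=u^TA_1d-u^TA_2d\leqslant\big(u^T(A_1+A_2)u\big)^{1/2}\big(d^T(A_1+A_2)d\big)^{1/2}.$$

Here $d^T(A_1+A_2)d\leqslant2\Gamma$, because $d^TMd\geqslant0$. By (3), $u^T(A_1+A_2)u\leqslant2\sum_j\beta_jy_j^2+\frac12y^THy$. □

THEOREM 4.1. *Let $c_i=\max\{0,\underline h_{ii}/2\}$. The LP rule satisfies*

$$G\leqslant\Gamma+\sqrt\Gamma\,\sum_i\sqrt{c_i}\,w_i.\tag{11}$$

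*Conversely, let $\theta<1$ and let $C$ be any constant. No monotone rule satisfies $G\leqslant C\Gamma+\theta\sqrt\Gamma\sum_i\sqrt{c_i}\,w_i$ for all data with $m=2$ and all vectors (4).*

*Proof.* Let $\bar\sigma=M\bar d\geqslant0$. Every $y$ with $0\leqslant y\leqslant w$ satisfies $y^TMy\leqslant\Gamma$. Hence, by Lemma 4.1,

$$\sum_i\bar\sigma_iw_i=\bar d^TM\bar d\leqslant\Gamma .$$

For (11) it suffices to show that $\sigma_i\leqslant\bar\sigma_i+\sqrt{c_i\Gamma}$.

Let $d\in D$ attain $\sigma_i$, and suppose that $\sigma_i>\bar\sigma_i$. Since $d\leqslant\bar d$,

$$\bar\sigma_i\geqslant\sigma_i-c_i(\bar d_i-d_i).$$

Thus $c_i=-M_{ii}>0$, and $\tau=(\sigma_i-\bar\sigma_i)/c_i$ is at most $\bar d_i-d_i$. The vector $y=d+\tau e_i$ lies between $0$ and $w$, so

$$\Gamma\geqslant y^TMy\geqslant2\tau\sigma_i-c_i\tau^2=\frac{\sigma_i^2-\bar\sigma_i^2}{c_i}\geqslant\frac{(\sigma_i-\bar\sigma_i)^2}{c_i}.$$

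This proves (11).

For the converse, apply Lemma 3.1 with $\rho\leqslant1$. By symmetry it may be assumed that $s_1(\rho)\geqslant(\kappa-1)\rho$. For $w=(1,\rho)$ this gives $G\geqslant(\kappa-1)\rho$, while $d=(\kappa,1)$ gives $\Gamma=(\kappa^2-1)\rho^2$. The proposed inequality would imply

$$\kappa-1\leqslant C(\kappa^2-1)\rho+\theta\sqrt{\kappa^2-1}\,(1+\rho).$$

Letting $\rho\to0$ and then $\kappa\to\infty$ yields $\theta\geqslant1$. □

## 5. Lower bounds on the size of the tree

In this section, it is shown that no branching strategy can compensate for the loss found in Theorem 4.1. The function $\Phi_2$ is written $\Phi$, so that $s_1(\rho)+s_2(\rho)\geqslant2\rho$. Every bound on $N_G$ below uses only vectors of the form (4).

### 5.1. LINEAR DYNAMICS

THEOREM 5.1. *Let $r\geqslant1$ and $0<\varepsilon\leqslant1$. Consider the two problems of class I*

$$\begin{aligned}&\min_{p\in[0,1/r]^r}\ 1+\Phi(x_1(1,p),x_2(1,p))\\&\text{s.t.}\quad\dot x_i=\lambda_i\,t\,(p_1+\dots+p_r),\quad x_i(-1)=0,\quad i=1,2,\end{aligned}\tag{12}$$

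*with $\lambda=(1,\sqrt\varepsilon)$ or $\lambda=(\sqrt\varepsilon,1)$. Both have $N_G(\varepsilon)=1$. For every monotone rule, one of them has $N(\varepsilon)\geqslant3^{-r}\varepsilon^{-r/4}$.*

*Proof.* Here $x(1,p)=0$, and the state bounds are centred at $0$ with widths $W_i=\lambda_i\sum_jw_j$. Hence $J^l_P=1-G(P)/4$. On $P_0$, one of the vectors $(0,3)$ and $(3,0)$ gives $G=3\varepsilon$, so $N_G(\varepsilon)=1$.

Let $\rho=3\varepsilon^{3/4}$. By symmetry assume that $s_1(\rho)\geqslant\rho$, and take $\lambda=(1,\sqrt\varepsilon)$. If $\sum_jw_j\geqslant3\varepsilon^{1/4}$, both state widths are at least $\rho$. Lemma 3.1 then gives $G(P)\geqslant\rho W_1\geqslant9\varepsilon$, so $P$ is not fathomed.

Every leaf therefore has $\sum_jw_j<3\varepsilon^{1/4}$, and hence volume at most $(3\varepsilon^{1/4}/r)^r$. The volume of $P_0$ is $r^{-r}$. □

*Remark 5.1.* For constant $d$, the vector α for $\Phi$ is constant and has a component $\alpha_i\geqslant1$. Taking $\lambda_i=1$ forces $\sum_jw_j\leqslant2\sqrt\varepsilon$ on every leaf, so $N(\varepsilon)\geqslant2^{-r}\varepsilon^{-r/2}$.

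Problem (12) depends on $\varepsilon$ and on the rule, and its state bounds overestimate. The next theorem shows that a polynomial loss requires none of these features.

THEOREM 5.2. *Let $r\geqslant2$ and $\nu=\lfloor r/2\rfloor$. There is a fixed problem of class I with $N_G(\varepsilon)=O(\log(1/\varepsilon))$ on which every monotone rule has $N(\varepsilon)\geqslant c\,\varepsilon^{-\nu/2}$ for $0<\varepsilon\leqslant1/2$. The constant $c>0$ depends only on $r$. For odd $r$ the state bounds are exact.*

*Proof.* Let $r$ be odd first. Take $p=(u_0,u,v)$ with $u_0\in[-3\nu,3\nu]$ and $u,v\in[-1,1]^\nu$. On $[0,1]$ let

$$\dot x_1=\dot x_4=u_0+\sum_{j=1}^\nu u_j,\qquad\dot x_2=\dot x_3=\sum_{j=1}^\nu v_j,\qquad x(0)=0 .$$

With the states evaluated at the final time, let

$$J=1+\Phi(x_1,x_2)+\Phi(x_3,x_4)+(6\nu+1)\|v\|_2^2 .$$

Write $X$ and $Y$ for the final values of $x_1$ and $x_2$, and $W_X$ and $W_Y$ for their widths. Since $Y^2\leqslant\nu\|v\|_2^2$,

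$$J(p)=1+2(X+2Y)^2-6Y^2+(6\nu+1)\|v\|_2^2\geqslant1+\|v\|_2^2,$$

and $J^*=1$.

Using $(0,3)$ for the first term and $(3,0)$ for the second gives $E_P\leqslant\frac32W_Y^2$. Branch on $v$ only. Each shell $2^{-k-1}\leqslant\|v\|_\infty\leqslant2^{-k}$ is fathomed by a bounded number of cubes of side $2^{-k-2}/\nu$. The central cube is fathomed after $O(\log(1/\varepsilon))$ shells. This bounds $N_G$.

Now fix a monotone rule. To each $(u,v)$ in

$$U=[-1,1]^\nu\times[-\sqrt\varepsilon,\sqrt\varepsilon]^\nu$$

attach the point of $P_0$ with $u_0=-\sum_ju_j-2\sum_jv_j$. At this point $\Delta\leqslant C\varepsilon$, where $C=6\nu^2+\nu+1$.

Let $P$ be a fathomed leaf and put $\rho=\min\{W_X,W_Y\}$. Each $u_j$ enters the first argument of one term and the second argument of the other. By Lemma 3.1, its coefficient $a_j$ in (8) is at least $s_1(\rho)+s_2(\rho)\geqslant2\rho$. If an attached point lies in $P$, each $u_j$ is thus within $C\varepsilon/\rho$ of one of its bounds.

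The points of $U$ covered by $P$ therefore lie in a product set. Each $u_j$ ranges over a set of measure at most $\min\{W_X,2C\varepsilon/\rho\}$, and each $v_j$ over one of measure at most $\min\{W_Y,2\sqrt\varepsilon\}$.

- If $\rho=W_Y$, the product of these two numbers is at most $2C\varepsilon$.
- If $\rho=W_X$, it is at most $\sqrt{2C\varepsilon}\cdot2\sqrt\varepsilon\leqslant2C\varepsilon$.

Each leaf thus covers measure at most $(2C\varepsilon)^\nu$. Since $U$ has measure $(4\sqrt\varepsilon)^\nu$, it follows that $N(\varepsilon)\geqslant(2/C)^\nu\varepsilon^{-\nu/2}$.

For even $r$, delete $u_0$, multiply the right-hand sides by $t$ and integrate over $[-1,1]$. Then $X=Y=0$, while $W_X$ and $W_Y$ are the sums of the widths of $u$ and of $v$. Both arguments apply, with each point of $U$ attached to itself. □

### 5.2. FINAL-STATE OBJECTIVES

For a quadratic $q$, consider the problem of class II with

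$$\dot x=\tfrac12q(p)+t\,(p_1+\dots+p_r),\qquad x(-1)=1,\qquad J(p)=x(1,p)=1+q(p).\tag{13}$$

The second-order sensitivity equations have constant right-hand sides, so the interval Hessian is exact. Integration of the lower bounding equation gives

$$\underline x(1)\leqslant1+\min_Pq-\tfrac12\sum_jw_j.\tag{14}$$

THEOREM 5.3. *For problem (13) with $q$ given by (9) and $P_0=[0,2]^2$, the number $N_G(\varepsilon)$ is bounded. Every monotone rule has*

$$N(\varepsilon)\geqslant(1-o(1))\log_3\log(1/\varepsilon)\qquad\text{as }\varepsilon\to0.$$

*Proof.* The function $q$ has the Hessian of $\Phi$. It is nonnegative on $P_0$ and vanishes only at $(1,0)$ and $(0,1)$. On $[\frac34,\frac54]\times[0,\frac14]$ the vector $(0,3)$ gives

$$q-E_P\geqslant p_2(2p_1-\tfrac34)\geqslant0,$$

and the mirror image of this box is treated likewise. On the rest of $P_0$, $q$ is bounded away from zero, so a fixed fine grid suffices. Thus $N_G$ is bounded.

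Take a tree with $N$ leaves, all fathomed by a monotone rule. Let $b=1/150$, and let $\rho<1$ satisfy $b^2\rho^2\geqslant\varepsilon$. It is claimed that

$$\text{some leaf has its smaller width in }[\rho^3,\rho),\quad\text{or}\quad N\geqslant b^2/(2\rho).\tag{15}$$

By symmetry assume that $s_1(\rho)\geqslant\rho$. On the rectangle

$$R=[1-b\rho,1+b\rho]\times[0,b^2\rho^2]$$

one has $\Delta\leqslant9b^2\rho^2$. Consider a leaf $P$ with both widths at least $\rho$ that meets the interior of $R$. By (14), the constant bound does not fathom it. Lemma 3.1 and (8) give $\rho\,\delta_1/2\leqslant\Delta$, so $\delta_1\leqslant18b^2\rho$ on $P\cap R$. Hence $P$ covers at most a fraction $18b$ of the area of $R$.

Such a leaf is wider than $R$ in both directions, so it contains a neighbourhood in $R$ of a corner of $R$. There are thus at most four such leaves, and together they cover less than half of $R$. A leaf with a width below $\rho^3$ covers at most a fraction $\rho/b^2$. This proves (15).

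Put $L=\log(1/\varepsilon)$ and apply (15) with $\rho_k=L^{-3^k}$ for all $k\geqslant0$ such that $b^2\rho_k^2\geqslant\varepsilon$. There are $(1-o(1))\log_3L$ such indices, and the intervals $[\rho_k^3,\rho_k)$ are disjoint. Either each index supplies a different leaf, or $N\geqslant b^2L/2$. □

THEOREM 5.4. *Let $r\geqslant2$. For problem (13) with $q=p_1(p_2+\dots+p_r)$ and $P_0=[0,1]\times[1,2]^{r-1}$, every fixed scaling vector $d$ gives $N(\varepsilon)=\Omega(\varepsilon^{-(r-1)/2})$. The LP rule gives $N(\varepsilon)=O(\log(1/\varepsilon))$.*

*Proof.* For fixed $d$ one has $\alpha_j=d_1/(2d_j)$ for $j\geqslant2$. Consider a leaf that touches the face $p_1=0$, on which $q=0$. If the constant bound fathoms it, (14) gives $\sum_jw_j\leqslant2\varepsilon$. Otherwise, evaluation at the centre of its face $p_1=0$ gives $\sum_{j\geqslant2}\alpha_jw_j^2\leqslant4\varepsilon$. In both cases $w_j=O(\sqrt\varepsilon)$ for $j\geqslant2$, and these leaves must cover the face.

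The LP rule coincides here with $d=w$. On a slab of $P_0$ with width $w_1$ in $p_1$ it gives $G=(r-1)w_1$, while $q\geqslant(r-1)p_1$. Each slab $2^{-k-1}\leqslant p_1\leqslant2^{-k}$ is therefore fathomed. So is the slab $0\leqslant p_1\leqslant2^{-k}$ once $(r-1)2^{-k}\leqslant4\varepsilon$. □

## 6. Upper bounds on the size of the tree

In this section, a tree attaining $N_G(\varepsilon)$ is refined until the LP rule fathoms all its leaves. The value of $N(\varepsilon)$ for this rule is written $N_{LP}(\varepsilon)$, and $\omega=\max_{P_0}J-J^*$.

Fix a leaf $P$ with admissible vectors $\beta$ for which $E_P\leqslant\Delta$ on $P$. Let $a_j$ be the corresponding coefficients in (8). These vectors remain admissible on every $P'\subseteq P$. Put

$$\Gamma(P')=\sum_i\beta_iW_i(P')^2 .$$

From now on $G(P')$ refers to the LP rule. By (8), this rule fathoms $P'$ if $G(P')/4\leqslant\min_{P'}\Delta$.

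Bisect $P$ in every coordinate, and let $Q$ be one of the $2^r$ pieces. Let $B(\eta)$ be the smallest box containing $\{p\in Q:\Delta(p)\leqslant\eta\}$.

LEMMA 6.1. *If $B(\eta)$ is nonempty, then*

$$a_j\,w_j(B(\eta))\leqslant2\eta,\qquad j=1,\dots,r.\tag{16}$$

*Let $\varepsilon=\eta_{-1}=\eta_0<\eta_1<\dots<\eta_S$ with $\eta_S\geqslant\omega+\varepsilon$. Then $Q$ can be partitioned by branching into at most $3^r$ boxes of each index $s=0,\dots,S$. Each box of index $s$ lies in $B(\eta_s)$ and satisfies $\Delta\geqslant\eta_{s-1}$.*

*Proof.* On $Q$, the function $\delta_j$ is the distance to one fixed face of $P$. By (8), $a_j\delta_j\leqslant2\Delta$, which gives (16).

Start from $B(\eta_S)=Q$. For $s=S,S-1,\dots,1$, cut $B(\eta_s)$ along the hyperplanes through the faces of $B(\eta_{s-1})$. Give index $s$ to the pieces other than $B(\eta_{s-1})$. Their interiors avoid that box, so $\Delta\geqslant\eta_{s-1}$ on them by continuity. The process ends early if $B(\eta_{s-1})$ has empty interior. Otherwise the last box $B(\eta_0)$ receives index $0$, and $\Delta\geqslant\varepsilon$ on it. □

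THEOREM 6.1. *For a problem of class I, let $\bar c_i\geqslant0$ be an upper bound, over $p\in P_0$, for $\frac12\partial^2\varphi/\partial z_i^2$, where $\varphi$ is the term with argument $z_i$. Let $\Lambda\geqslant1$ bound both $\omega$ and $\sum_i\sqrt{\bar c_i}\,W_i(P_0)$. Then*

$$N_{LP}(\varepsilon)\leqslant C\,\varepsilon^{-r/4}N_G(\varepsilon),\qquad0<\varepsilon\leqslant1,$$

*where $C$ depends only on $r$ and $\Lambda$.*

*Proof.* Apply Lemma 6.1 with $\eta_s=2^s\varepsilon$, where $2\Lambda\leqslant\eta_S<4\Lambda$. For $B=B(\eta_s)$, inequality (16) gives

$$\Gamma(B)\leqslant\sum_i\beta_iW_i(P)W_i(B)=\sum_ja_jw_j(B)\leqslant2r\eta_s .$$

Divide each box of index $s$ into $k^r$ equal boxes $P'$, so that $W_i(P')\leqslant W_i(B)/k$. Applying (11) to each term yields

$$G(P')\leqslant\frac{2r\eta_s+\Lambda\sqrt{2r\eta_s}}{k^2}\leqslant\frac{C_1\sqrt{\eta_s}}{k^2},$$

where $C_1$ depends only on $r$ and $\Lambda$. Since $\Delta\geqslant\eta_s/2$ on $P'$, the choice $k=\lceil\sqrt{C_1}\,\eta_s^{-1/4}\rceil$ fathoms it.

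The leaf $P$ is thus replaced by at most

$$6^r\sum_{s=0}^S\big\lceil\sqrt{C_1}\,\eta_s^{-1/4}\big\rceil^r$$

leaves. Because $\eta_s<4\Lambda$, rounding costs only a constant factor, and the geometric sum is at most $C\varepsilon^{-r/4}$. □

In class II the relaxed function is the objective itself. Lemma 4.2 then shows that the boxes $B(\eta)$ are narrow in the directions where the LP rule is weak.

THEOREM 6.2. *For every problem of class II and every $\varepsilon>0$,*

$$N_{LP}(\varepsilon)\leqslant11r\,(30r^2)^r\,\big(1+\log_2\log_2(2+\omega/\varepsilon)\big)\,N_G(\varepsilon).$$

*Proof.* Leaves fathomed by the constant bound are kept. So are leaves with $\beta=0$, since (11) then gives $\alpha=0$. For any other leaf $P$, let $g_j=\beta_jw_j(P)^2$ and

$$u(\eta)=\min_{j:\,g_j>0}|\log_2(\eta/g_j)| .$$

Let $B=B(\eta)$ have nonempty interior. Since $a_j=\beta_jw_j(P)$, inequality (16) gives $\beta_jw_j(B)^2\leqslant\min\{g_j,4\eta^2/g_j\}$ whenever $g_j>0$. Therefore

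$$\Gamma(B)\leqslant4r\eta\,2^{-u(\eta)}.\tag{17}$$

For each $i$, the minimality of $B$ provides $p,p'\in B$ with $\Delta(p),\Delta(p')\leqslant\eta$ and $|p_i-p_i'|=w_i(B)$. Put $y=p-p'$. For the Hessian $H$ of $J$ at some point between them,

$$\tfrac14y^THy=J(p)+J(p')-2J\big(\tfrac{p+p'}2\big)\leqslant2\eta .$$

Lemma 4.2, applied on $B$, and inequality (17) give

$$\sigma_i^2w_i(B)^2\leqslant\Gamma(B)\,\big(8\eta+4\Gamma(B)\big)\leqslant96r^2\eta^2\,2^{-u(\eta)} .$$

Hence

$$G(B(\eta))\leqslant10r^2\eta\,2^{-u(\eta)/2}.\tag{18}$$

The levels in Lemma 6.1 are now chosen downwards. Start from $\eta_S=\omega+2\varepsilon$ and put

$$\eta_{s-1}=\max\{\varepsilon,\ \eta_s2^{-1-u(\eta_s)/2}\}$$

until $\varepsilon$ is reached. By (18), $G(B(\eta_s))\leqslant20r^2\eta_{s-1}$ for every index $s$ that occurs in the partition, including $s=0$.

Divide each box of index $s$ into $(5r^2)^r$ equal boxes $P'$. No $\sigma_i$ increases on passing from $B(\eta_s)$ to $P'$, and every width shrinks by a factor of at least $5r^2$. Thus $G(P')\leqslant4\eta_{s-1}$, and $P'$ is fathomed. The leaf $P$ has been replaced by at most $(30r^2)^r(S+1)$ leaves.

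It remains to bound $S$. Let $L=\log_2(2+\omega/\varepsilon)$. For $s\geqslant2$, the step from $\log_2\eta_s$ to $\log_2\eta_{s-1}$ has length $1+u(\eta_s)/2\leqslant L$. Consider the indices whose step lies in $[2^k,2^{k+1})$. Their values $\log_2\eta_s$ are at least $2^k$ apart, and each lies within $2^{k+2}$ of one of the at most $r$ numbers $\log_2g_j$. There are at most $9r$ such indices. Summing over $k$ gives

$$S+1\leqslant9r(1+\log_2L)+2\leqslant11r(1+\log_2L).\qquad\square$$

COROLLARY 6.1. *As $\varepsilon\to0$, the best worst-case value of $N(\varepsilon)/N_G(\varepsilon)$ achievable by a monotone rule is:*

- *$\Theta(\varepsilon^{-r/4})$ over problems of class I with fixed $r$ and fixed $\Lambda\geqslant2$;*
- *$\Theta(\log\log(1/\varepsilon))$ over problems of class II with $r=2$ and $\omega\leqslant\omega_0$, for any fixed $\omega_0\geqslant17$.*

*The LP rule attains both orders.*

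*Proof.* Problems (12) admit $\Lambda=2$, and the problem of Theorem 5.3 has $\omega=17$. The claims follow from Theorems 5.1 and 6.1, and from Theorems 5.3 and 6.2. □

## 7. Conclusions

A rule for the α parameters guarantees bound improvement exactly when the products $\alpha_iw_i$ do not increase as the box and the interval Hessian shrink. The constant scaling vector of Papamichail and Adjiman (2005) can therefore be replaced by the LP rule, which can reduce a tree of polynomial size in $1/\varepsilon$ to one of logarithmic size. For final-state objectives, the remaining cost of the guarantee is at most doubly logarithmic. For linear dynamics with nonconvex terms in the states, it is of order $\varepsilon^{-r/4}$, and no monotone rule does better in the worst case.

The lower bounds concern the underestimator (1) and rules in the sense of Definition 2.1. They do not cover nondiagonal perturbations (Skjäl et al., 2012), or algorithms that combine a nonmonotone rule with a stored parent bound. Such storage preserves bound improvement for every choice of $d$, so the step that is redundant for constant $d$ can save a factor of order $\varepsilon^{-r/4}$ when $d$ is free. The upper bounds compare smallest trees for box-constrained problems. Their extension to inequality constraints and to specific branching strategies is left open.

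## References

Adjiman, C.S., Dallwig, S., Floudas, C.A. and Neumaier, A. (1998), A global optimization method, αBB, for general twice-differentiable constrained NLPs–I. Theoretical advances, *Computers and Chemical Engineering* 22(9), 1137–1158.

Barros-González, A., González-Díaz, J., González-Rodríguez, B. and Rodríguez Acevedo, I. (2026), A note on the convergence guarantees of RLT-based algorithms for polynomial optimization, arXiv:2606.21483.

Bompadre, A. and Mitsos, A. (2012), Convergence rate of McCormick relaxations, *Journal of Global Optimization* 52(1), 1–28.

Cottle, R.W. and Veinott, A.F. (1972), Polyhedral sets having a least element, *Mathematical Programming* 3, 238–249.

Dey, S.S., Dubey, Y. and Molinaro, M. (2023), Lower bounds on the size of general branch-and-bound trees, *Mathematical Programming* 198, 539–559.

Du, K. and Kearfott, R.B. (1994), The cluster problem in multivariate global optimization, *Journal of Global Optimization* 5, 253–265.

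Hladík, M. (2015), On the efficient Gerschgorin inclusion usage in the global optimization αBB method, *Journal of Global Optimization* 61(2), 235–253.

Maranas, C.D. and Floudas, C.A. (1994), Global minimum potential energy conformations of small molecules, *Journal of Global Optimization* 4, 135–170.

Nerantzis, D. and Adjiman, C.S. (2019), Tighter αBB relaxations through a refinement scheme for the scaled Gerschgorin theorem, *Journal of Global Optimization* 73, 467–483.

Papamichail, I. and Adjiman, C.S. (2002), A rigorous global optimization algorithm for problems with ordinary differential equations, *Journal of Global Optimization* 24, 1–33.

Papamichail, I. and Adjiman, C.S. (2005), Proof of convergence for a global optimization algorithm for problems with ordinary differential equations, *Journal of Global Optimization* 33, 83–107.

Schaber, S.D., Scott, J.K. and Barton, P.I. (2019), Convergence-order analysis for differential-inequalities-based bounds and relaxations of the solutions of ODEs, *Journal of Global Optimization* 73, 113–151.

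Scott, J.K., Stuber, M.D. and Barton, P.I. (2011), Generalized McCormick relaxations, *Journal of Global Optimization* 51(4), 569–606.

Skjäl, A., Westerlund, T., Misener, R. and Floudas, C.A. (2012), A generalization of the classical αBB convex underestimation via diagonal and nondiagonal quadratic terms, *Journal of Optimization Theory and Applications* 154(2), 462–490.

Wechsung, A., Schaber, S.D. and Barton, P.I. (2014), The cluster problem revisited, *Journal of Global Optimization* 58, 429–438.
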